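# Safety-Area Shape and Deadlock of Cooperative Multicopters in Structured Free Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed controller of Fu, Quan, Li and Cai steers multicopters to destination lines, and its convergence analysis uses circular safety areas. This paper determines which other shapes may be used. Let the common shape be centrally symmetric, smooth and strictly convex, in any dimension $d\ge2$. Then the Lyapunov-like function has no local minimum away from the destinations, for every fleet and every gain, if and only if the shape has a continuous linear symmetry. Such shapes are the ellipses in the plane and the linear images of bodies of revolution in space. If, in addition, the curvature is positive and the shape and barrier are $C^2$ and semialgebraic, all multicopters arrive from almost every initial state. For every other shape in the class, a fleet with suitable headings and speeds is constructed that, at high barrier gain, remains deadlocked from an open set of initial states. The construction rests on a new existence theorem for rigid packings of translates.

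## I. Introduction

In structured airspace, the immediate task of a multicopter is to reach the boundary of its present region, so its destination is a line or a plane. Fu, Quan, Li and Cai [1] designed a saturated potential-field controller for this task. Far from a flat destination the attraction is constant, and they observed that an undesired equilibrium can then be destabilized by rotating the whole group.

That argument is carried out for circles. Remark 2 of [1] proposes spheres, cylinders and ellipsoids in three dimensions and expects a similar proof. Rotating a group, however, need not preserve clearances measured with another shape. *For which safety areas does the conclusion survive?*

The question leads to rigidity theory. Grover, Liu and Sycara [2] describe deadlock under barrier-function controllers as a force equilibrium. For packings, infinitesimal rigidity together with positive contact forces is a classical criterion for jamming [3]. Rigidity in non-Euclidean norms was developed by Kitson and Power [4]. Dewar characterized the graphs that have a rigid placement in a non-Euclidean plane [5]. He also realized every $(2,2)$-sparse planar graph by a stress-free packing of homothets of a generic planar body [6].

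In [4]–[6] the bar lengths or the sizes of the bodies are free. A fleet provides only translates of one prescribed body, and these must not overlap. For translates, Aamand *et al.* [7] used lattice frames spanned by beams to distinguish planar bodies by their contact graphs. The planar construction below has a similar layout, but needs exact contacts and first-order rigidity. To our knowledge, rigid packings of translates were not previously known to exist for general bodies.

The contributions, for centrally symmetric, smooth and strictly convex shapes, are as follows.

- *Rigid packings.* In every dimension $d\ge2$, a shape with finitely many linear symmetries has a finite packing of at least two translates whose only infinitesimal flexes are translations (Theorem 1).
- *Symmetry is sufficient.* A continuous linear symmetry excludes local minima away from the destinations. With positive curvature and $C^2$ semialgebraic data, it gives arrival from almost every initial state (Theorem 2).
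- *Symmetry is necessary.* Every other shape, however close to a ball, deadlocks some fleet from an open set of initial states at all large barrier gains. In the plane, the maximum speeds can be arbitrarily close to equal (Theorem 3).

## II. Problem Formulation

### A. Multicopter Control Model

*1) Position Model:* Let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$, $d\ge2$. As in [1], there are $M$ multicopters with
$$\dot p_i=v_i,\qquad \dot v_i=-l_i(v_i-v_{c,i}),\qquad l_i>0 .$$
The filtered position $\xi_i=p_i+v_i/l_i$ satisfies
$$\dot\xi_i=v_{c,i},\qquad \dot p_i=l_i(\xi_i-p_i). \tag{1}$$
The $i$th multicopter has maximum speed $v_{m,i}>0$, and its destination is a hyperplane $\mathcal L_i$.

*2) Safety Area Model:* The safety and avoidance areas are $\xi_i+r_sK$ and $\xi_i+r_aK$, where $K=-K$ is a convex body and $r_a>r_s>0$. We rescale $K$ so that $r_a+r_s=1$. Let $N$ be the norm with unit ball $K$. A *unit vector* always means a vector with $N=1$. A conflict occurs when $N(\xi_j-\xi_i)\le2r_s$, and $2r_s<1$.

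*3) Controller:* Let $\operatorname{sat}(y,v)$ be the nearest point to $y$ in the Euclidean ball of radius $v$. Let $\tilde\xi_i$ be the normal displacement of $\xi_i$ from $\mathcal L_i$. The attractive potential $V_{l,i}\ge0$ vanishes on $\mathcal L_i$ and has gradient $\operatorname{sat}(k_1\tilde\xi_i,v_{m,i})$. With gains $k_1,k_2>0$, put
$$V_1=\sum_iV_{l,i}+k_2U,\qquad U=\sum_{i<j}V\big(N(\xi_j-\xi_i)\big),$$
$$v_{c,i}=-\operatorname{sat}(\nabla_iV_1,v_{m,i}). \tag{2}$$
When $K$ is a disc and $V$ is the barrier of [1], this is the controller of [1].

### B. Problem Formulation

**Assumption 1.** The body $K$ is strictly convex, and $N$ is $C^1$ away from $0$.

**Assumption 2.** The barrier $V$ is $C^1$ on $(0,\infty)$, with $V'<0$ on $(0,1)$, $V=0$ on $[1,\infty)$ and $V(0^+)=\infty$.

**Assumption 3.** A multicopter arrives, and leaves the system, when $|v_i|\le\epsilon_a$ and $\operatorname{dist}(p_i,\mathcal L_i)\le\epsilon_d$. Here $\epsilon_a>0$ and $k_1\epsilon_d>v_{m,i}$ for all $i$.

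**Definition 1.** A configuration of distinct points is *en route* if $|\tilde\xi_i|>v_{m,i}/k_1$ for all $i$. A *trap* is an en-route local minimum of $V_1$, not necessarily strict.

Near an en-route configuration, $V_1$ differs by a constant from
$$E(\xi)=-\sum_iF_i\cdot\xi_i+k_2U(\xi). \tag{3}$$
The *nominal velocity* $F_i$ has length $v_{m,i}$ and points perpendicularly toward $\mathcal L_i$.

**Objective.** Under Assumptions 1–3, find all $K$ for which no fleet has a trap at any gain.

**Remark 1.** The barrier of [1] satisfies Assumption 2, but it is not $C^2$. The assumptions make (2) continuous, and statements about trajectories apply to every solution.

**Remark 2.** The linear maps preserving $K$ form a compact Lie group $\operatorname{Sym}K$, which preserves some inner product. The group is infinite exactly when it contains $\{e^{tA}\}$ for some $A\ne0$. For $d=2$ this means that $K$ is an ellipse. For $d=3$ it means that $K$ is a linear image of a body of revolution.

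## III. Deadlock Problem for General Safety Areas

Rigid packings are constructed first. They are then used in the stability analysis. Assumptions 1–3 hold throughout.

### A. Preliminaries

Write $n(w)=\nabla N(w)$. Then $n(-w)=-n(w)$ and
$$n(w)\cdot x\le N(x),\quad\text{with equality exactly when }x\in[0,\infty)w. \tag{4}$$
Nonparallel vectors have nonparallel normals, and every direction occurs as the direction of a normal.

A *packing* is a set whose distinct points are at $N$-distance at least $1$. Equivalently, it is the set of centers of nonoverlapping translates of $K/2$. A *contact* is a pair at distance $1$. A *flex* is an $\mathbb R^d$-valued function $\delta$ on the packing such that
$$n(x'-x)\cdot\big(\delta(x')-\delta(x)\big)=0$$
for every contact. The packing is *rigid* if all its flexes are constant.

For a unit vector $w$, define the tensor $T_w=n(w)w^{\mathsf T}$, so that $\langle T_w,A\rangle=n(w)\cdot Aw$. If $A$ is orthogonal to every $T_w$, then $e^{tA}$ preserves $N$. Hence the $T_w$ span $\mathbb R^{d\times d}$ when $\operatorname{Sym}K$ is finite.

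A *periodic framework* consists of a lattice $\Gamma$ of full rank in some Euclidean space, a finite set $S=-S\subset\Gamma$, and vectors $n_s=-n_{-s}\in\mathbb R^d$. A flex on a subset of $\Gamma$ is a function with $n_s\cdot(\delta(x+s)-\delta(x))=0$ whenever both points lie in the subset. The framework is *elliptic* if, for every $\ell\ne0$, the $n_s$ with $\ell\cdot s\ne0$ span $\mathbb R^d$. Equivalently, no rank-one linear map $x\mapsto(\ell\cdot x)y$ is a flex.

A lattice packing is a periodic framework, with $S$ its set of unit vectors and $n_s=n(s)$. Balls $B(o,t)$ below are closed and Euclidean.

**Lemma 1.** For an elliptic framework there is $r>0$ with the following properties.

(i) Every flex on the lattice points of a ball of radius at least $r$ extends uniquely to a flex on $\Gamma$. In particular, the flexes on $\Gamma$ form a finite-dimensional space.

(ii) The same extension property holds for the lattice points within distance $2r$ of a connected finite union of segments.

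*Proof.* By compactness there is $c>0$ such that, whenever $|\ell|=1$, the $n_s$ with $\ell\cdot s>c$ span $\mathbb R^d$. Put $r_0=\max|s|^2/(2c)$. If $|x-o|>r_0$ and $\ell=(x-o)/|x-o|$, these $s$ satisfy $|x-s-o|<|x-o|$. Thus $\delta(x)$ is determined by values at points nearer to $o$. A flex on $\Gamma$, or on a larger ball centered at $o$, is therefore determined by its values on $B(o,r_0)$.

It follows that the dimension of the space of flexes on $B(0,t)$ is nonincreasing for $t\ge r_0$. It is constant from some $r_1\ge r_0+\mu$ onward, where $\mu$ is the covering radius of $\Gamma$. Each flex on $B(0,r_1)$ then extends uniquely to all larger concentric balls, and so to $\Gamma$.

Take $r=r_1+\mu$. For a ball $B$ with center $o$ and radius at least $r$, there is $o'\in\Gamma$ with $B(o,r_0)\subset B(o',r_1)\subset B$. The global extension from $B(o',r_1)$ agrees with the given flex on $B(o,r_0)$, hence on $B$. This proves (i).

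Two balls of radius $2r$ with centers at most $r$ apart share a ball of radius $r$, so their extensions coincide. Connectedness gives (ii). $\square$

### B. Rigid Packing Design and Analysis

In this subsection $\operatorname{Sym}K$ is finite.

**Lemma 2.** There is an elliptic lattice packing $\Lambda\subset\mathbb R^d$ such that the tensors of the unit vectors in $\mathbb Q\Lambda$ span $\mathbb R^{d\times d}$.

*Proof.* Let $\Lambda_*$ be a lattice packing of least determinant, which exists by Mahler's compactness theorem [8]. Let $S_*$ be its set of unit vectors.

First, $\Lambda_*$ is elliptic, by a deformation argument in the manner of Swinnerton-Dyer [9]. Suppose that $y\ell^{\mathsf T}\ne0$ is a flex. Apply $I+ty\ell^{\mathsf T}$ with $t\neq0$ small and $t\,\ell\cdot y\le0$. The determinant does not increase. By (4), each $s\in S_*$ with $\ell\cdot s\ne0$ becomes strictly longer, and the others are fixed. The new lattice is a packing whose unit vectors lie in $\ell^\perp$. It can be compressed slightly along $\ell$, contradicting minimality.

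Secondly, we adjust $\Lambda_*$. Let $\mathcal T=\operatorname{span}\{T_s:s\in S_*\}$. Add exactly $d^2-\dim\mathcal T$ unit vectors $z_a$ to $S_*$ so that the tensors of the resulting set $\Sigma$ span $\mathbb R^{d\times d}$. Their strictly positive combinations form an open set. Choose such a combination $\Phi$ outside every proper subspace spanned by a subfamily. Consider the problem
$$\text{minimize }\langle\Phi,X\rangle\quad\text{subject to }N(Xs)\ge1,\ s\in\Sigma. \tag{5}$$
The identity is a strict local minimizer. Otherwise a limiting direction $H\ne0$ would have $\langle T_s,H\rangle\ge0$ for all $s$ and $\langle\Phi,H\rangle\le0$, which forces $H=0$.

Restrict (5) to a small closed ball on which $I$ is the only minimizer. Replace each $z_a$ by the terms of a sequence in $\mathbb Q\Lambda_*$ tending to it. For every small $\tau>0$, the matrix $(1+\tau)I$ is eventually feasible. Hence the minimizers $X$ of the perturbed problems tend to $I$.

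At such an $X$, convexity shows that every direction $H$ with $n(Xs)\cdot Hs\ge0$ for all active $s$ is feasible. Farkas' lemma gives
$$\Phi=\sum_{s\text{ active}}\mu_s\,n(Xs)s^{\mathsf T},\qquad \mu_s\ge0,\qquad\sum\mu_s=\langle\Phi,X\rangle .$$
Pass to a subsequence on which the active indices are fixed and the $\mu_s$ converge. By the choice of $\Phi$, the limits of the active tensors span $\mathbb R^{d\times d}$. Counting dimensions, those coming from $S_*$ span $\mathcal T$, so no rank-one matrix is orthogonal to all of them.

Both the full spanning property and the absence of an orthogonal rank-one matrix persist under small perturbations. Therefore $\Lambda=X\Lambda_*$ has the required properties for $X$ far enough along the subsequence. $\square$

The planar case is settled by bracing a frame cut from $\Lambda$ with a strut of a different orientation.

**Lemma 3.** If $d=2$, there is a nonempty finite rigid packing whose contact graph has a perfect matching.

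*Proof.* Ellipticity gives $\Lambda$ at least three pairs of unit vectors. Any two nonparallel ones form a basis: by strict convexity, the triangle they span with $0$ contains no further lattice point. So the unit vectors form a hexagon $\pm a,\pm b,\pm(b-a)$, and the contacts triangulate the plane.

The three corresponding tensors are independent, as one sees by applying a linear relation to a vector orthogonal to $a$. By Lemma 2, a fourth tensor $T_z$ completes them to a basis, where $mz\in\Lambda$ for some integer $m>0$.

Choose a unit vector $z'$ with $N(z'-z)=1$. In cyclic order, write
$$(h_0,\dots,h_5)=(z,\ z',\ z'-z,\ -z,\ -z',\ z-z').$$
We use the monotonicity lemma [10]: in a strictly convex plane, $N(p-q)$ strictly increases as $q$ moves along $\partial K$ from $p\in\partial K$ to $-p$. Each half-open arc $[h_j,h_{j+1})$ therefore contains at most one unit vector of $\Lambda$, and hence exactly one.

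*Construction.* For unit vectors $w,w'$ with $N(w-w')=1$, call the sequence
$$0,\ w',\ w,\ w'+w,\ 2w,\ w'+2w,\ \dots$$
a *band*. Any three consecutive terms are mutually in contact. A band is a packing, because the convex function $t\mapsto N(w'+tw)$ equals $1$ at $t=-1$ and $t=0$.

The *strut* is the part of the band of $(z,z')$ from $0$ to $mz$. At $0$, attach the band of the two unit vectors of $\Lambda$ in $[h_2,h_4)$. At $mz$, attach the band of the two in $[h_4,h_0)$.

These two bands lie in $\Lambda$. They are disjoint, since their first coordinates in the basis $(z,z')$ are at most $0$ and at least $m$, respectively.

Nonzero points of the strut and of the first band have the forms $\alpha p$ and $\beta q$, where $\alpha,\beta\ge1$, $p\in[h_0,h_1]$ and $q\in[h_2,h_4]$. Monotonicity gives $N(p-q)\ge1$. By convexity, $N(p-tq)\ge1$ and $N(q-tp)\ge1$ for $t\ge1$. Hence $N(\alpha p-\beta q)\ge1$. Seen from $mz$, the strut lies in the cone over $[h_2,h_3]$, so the same argument applies to the second band.

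Let $\mathcal H$ be the convex hull of the unit vectors of $\Lambda$. For a large integer $R$, add the ring of lattice points on the boundaries of $R\mathcal H$ and $(R+1)\mathcal H$. Stop each attached band as soon as two consecutive terms fail to be interior to $R\mathcal H$. All its noninterior terms then lie on the inner boundary of the ring, since each touches an interior term. The result is a finite packing.

*Rigidity.* On a contact triangle, a flex agrees with an affine map, and this map is a flex along all edges parallel to the sides. Two such maps that agree on one side coincide, since the other two sides have independent normals. Thus a flex equals a single map $Ax+c$ on the two bands and the ring, with $A\perp T_a,T_b,T_{b-a}$. It equals a single map $A'x+c'$ on the strut.

Summing the contact equations along $0,z,\dots,mz$ gives $n(z)\cdot Az=0$. So $A=0$. The flex now takes the same value at $0$ and $mz$, whence $A'z=0$. It is constant on the side $\{0,z\}$, and therefore on the whole strut.

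*Matching.* There is a Hamiltonian path. It runs inward through the interior terms of the first band, along the strut, and outward through the interior terms of the second band. It then goes around the inner boundary of the ring and around the outer one. The skipped band terms cause no break, since they are never consecutive.

If the number of points is odd, append the lattice point outside the ring that touches the last two points of the path. This preserves rigidity. Alternate edges of the path form a perfect matching. $\square$

For $d\ge3$ we first build a rigid framework with unit bars, ignoring overlaps, and then remove the overlaps. Cayley graphs were used for Euclidean unit-bar frameworks in [11]. Testing periodic flexes by characters is a standard method; see [12].

**Lemma 4.** Let $b_1,\dots,b_d$ be a basis of $\Lambda$. There are a periodic framework $(\Gamma,S)$ and a homomorphism $\pi:\Gamma\to\mathbb R^d$ such that:

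(i) $\Gamma$ contains $\Lambda$ as a subgroup, and $\pi$ is the identity on $\Lambda$;

(ii) $N(\pi s)=1$ and $n_s=n(\pi s)$ for $s\in S$;

(iii) some finite set $Q\subset\Gamma$ containing $0,b_1,\dots,b_d$ has only constant flexes.

*Proof.* Choose unit vectors $u_1,\dots,u_{2d-1}$, any $d$ of which have independent normals. Choose neighborhoods $O_j\subset\partial K$ of the $u_j$ so small that this remains true for every choice of one point from each.

By the implicit function theorem there is $\eta>0$ with the following property. If $J$ is a set of $d$ indices and $|\gamma_j-u_j|\le\eta$ for $j\in J$, then some $t\in\mathbb R^d$ satisfies $t+\gamma_j\in O_j$ for all $j\in J$.

Take $\Gamma_0=\Lambda/\kappa$, with $\kappa$ a large and sufficiently divisible integer. By Lemma 2, the tensors of its unit vectors span $\mathbb R^{d\times d}$. Moreover, each set $D_j=\Gamma_0\cap B(u_j,\eta)$ contains some point $\gamma$ together with all $\gamma+b_i/\kappa$.

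For each of the finitely many tuples $\alpha=(J,(\gamma_j)_{j\in J})$ with $\gamma_j\in D_j$, introduce a free generator $g_\alpha$. Let $\pi g_\alpha$ be the corresponding $t$, and let $\pi$ be the identity on $\Gamma_0$. Put
$$\Gamma=\Gamma_0\oplus\bigoplus_\alpha\mathbb Zg_\alpha .$$
Let $S$ consist of the unit vectors of $\Gamma_0$ and all $\pm(g_\alpha+\gamma_j)$ with $\gamma_j$ in $\alpha$. Properties (i) and (ii) hold.

An additive flex vanishes on $\Gamma_0$, because the tensors span. Its value at $g_\alpha$ is then orthogonal to $d$ independent normals, so the flex is zero. In particular the framework is elliptic, and its flexes form a finite-dimensional space.

Suppose that a nonconstant flex exists. Translations commute, so they have a common eigenvector in the space of complex flexes modulo constants:
$$\delta(x+\gamma)=\chi(\gamma)\delta(x)+c_\gamma,$$
where $\chi:\Gamma\to\mathbb C^*$ is a homomorphism. If $\chi\equiv1$, then $\delta-\delta(0)$ is additive and hence zero, a contradiction. So $\chi(\gamma_0)\ne1$ for some $\gamma_0$. The function $\delta(x+\gamma_0)-\delta(x)$ is then a nonzero flex of the form $\chi(x)y$, with $y\in\mathbb C^d$. Consequently,
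$$(\chi(s)-1)\,n_s\cdot y=0\qquad(s\in S). \tag{6}$$

- If $\chi$ is trivial on $\Gamma_0$, then $\chi(g_\alpha)\ne1$ for some $\alpha$. By (6), $d$ independent normals annihilate $y$, which is impossible.
- Otherwise $\chi$ is nonconstant on every $D_j$. At most $d-1$ of the sets $O_j$ contain a point whose normal annihilates $y$. Choose $J$ among the other indices, and choose $\alpha$ so that the values $\chi(\gamma_j)$ are not all equal. Then some $s=g_\alpha+\gamma_j$ violates (6).

All flexes on $\Gamma$ are therefore constant. By Lemma 1(i), a large ball serves as $Q$. $\square$

**Lemma 5.** If $d\ge3$, there is a finite rigid packing with at least two points.

*Proof.* Each coset $c$ of $\Lambda$ that meets $Q$ will be represented by a thick tube cut from the translate $\pi(c)$ of $\Lambda$. Each bar between two cosets will be represented by several contacts between their tubes.

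*Choosing the contacts.* Consider a bar $e=\{x,x+s\}\subset Q$, $s\in S$, joining different cosets $c$ and $c'$. As $\delta$ and $\delta'$ range over the flexes of $\pi(c)$ and $\pi(c')$, the functions
$$\varphi(\lambda)=n_s\cdot\big(\delta'(\pi x+\pi s+\lambda)-\delta(\pi x+\lambda)\big),\qquad\lambda\in\Lambda, \tag{7}$$
form a translation-invariant space $\mathcal F_e$. It is finite-dimensional by Lemma 1. So there is a finite subset of $\Lambda$ on which no nonzero member vanishes identically, and its translates have the same property.

Hence there is $D>0$ such that, given any $\dim\mathcal F_e$ points of $\mathbb R^d$, we can choose a point $\pi x+\lambda$ within $D$ of each so that only $\varphi=0$ vanishes at all the chosen $\lambda$. Indeed, choose them in turn, each lowering the dimension of the remaining subspace by one.

*Placing the tubes.* Mark $\dim\mathcal F_e$ sites in $\mathbb R^d$ for each such bar, all sites being distinct. From each site draw a short segment in direction $-n_s$, assigned to $c$, and another in direction $n_s$, assigned to $c'$. Join the far ends of the segments assigned to each coset by polygonal arcs, obtaining a connected set $C_c$. Since $d\ge3$, general position makes segments of different cosets disjoint, except for the two short segments at each site.

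Dilate this picture by a large factor. Near each site choose $a=\pi x+\lambda$ as above, and put $a'=a+\pi s$ and $\nu=n_s/|n_s|$. Translate the two short segments so that they start at $a-2r\nu$ and $a'+2r\nu$, moving the attached ends of the arcs with them. Here $r$ is the constant of Lemma 1 for $\Lambda$. These displacements are bounded independently of the dilation.

Let $P_c$ be the set of points of $\pi(c)$ within distance $2r$ of $C_c$, and let $P=\bigcup_cP_c$. At each site, $a\in P_c$ and $a'\in P_{c'}$ are in contact. Points $u,u'$ in the two short tubes at that site satisfy $n_s\cdot u\le n_s\cdot a$ and $n_s\cdot u'\ge n_s\cdot a'$. Thus
$$N(u'-u)\ge n_s\cdot(u'-u)\ge1 .$$
All other pairs of segments from different cosets are far apart when the dilation is large. So $P$ is a packing.

*Rigidity.* By Lemma 1(ii), a flex of $P$ agrees on each $P_c$ with a flex $\delta_c$ of all of $\pi(c)$. The contacts at the sites force the corresponding functions (7) to vanish identically.

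Define $\hat\delta(x)=\delta_c(\pi x)$ for $x\in c$. Bars inside a coset are lattice contacts, so $\hat\delta$ is a flex on every $Q+\lambda$, $\lambda\in\Lambda$. By Lemma 4 it is constant on each of these sets. Since $Q+\lambda$ meets $Q+\lambda+b_i$, all the constants agree. $\square$

Lemmas 3 and 5 give the geometric result.

**Theorem 1.** Let $K\subset\mathbb R^d$, $d\ge2$, be a centrally symmetric, smooth and strictly convex body with finite linear symmetry group. Then some finite packing of at least two translates of $K$ has only translations as infinitesimal flexes.

### C. Stability Analysis

For a configuration $x$, write $w_{ij}=x_j-x_i$. If $f_{ij}=f_{ji}$ and
$$F_i=\sum_{j\neq i}f_{ij}\,n(w_{ij}), \tag{8}$$
then $\sum_iF_i=0$, and every displacement $\delta$ satisfies
$$-\sum_iF_i\cdot\delta_i=\sum_{i<j}f_{ij}\,n(w_{ij})\cdot(\delta_j-\delta_i). \tag{9}$$

**Theorem 2.** Under Assumptions 1–3, suppose that $\operatorname{Sym}K$ is infinite.

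(i) No fleet has a trap, at any gain.

(ii) Suppose also that $N$ is $C^2$ away from $0$, that $\partial K$ has positive curvature, that $V$ is $C^2$, and that $N$ and $V$ are semialgebraic. Then, for almost every initial state, every multicopter arrives in finite time.

*Proof.* (i) Take $A\ne0$ with $e^{tA}\in\operatorname{Sym}K$. It is skew for some inner product. So $\mathbb R^d=\ker A\oplus\operatorname{im}A$, and $A$ has no nonzero real eigenvalue.

At an en-route critical point $x$, (8) holds with $f_{ij}=-k_2V'(N(w_{ij}))\ge0$. Call a pair *loaded* if $f_{ij}>0$, that is, if $N(w_{ij})<1$. Some pair is loaded, because $F_i\ne0$.

*Case 1: $Aw_{ij}\ne0$ for some loaded pair.* We use a finite version of the rotation in [1]. Applying $e^{tA}$ to all positions preserves $U$. By (9) and (4), for small $t\ne0$,
$$E(e^{tA}x)-E(x)=\sum_{i<j}f_{ij}\big(n(w_{ij})\cdot e^{tA}w_{ij}-N(w_{ij})\big)<0. \tag{10}$$

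*Case 2: all loaded $w_{ij}$ lie in $\ker A$.* For nonzero $w\in\ker A$, the identity $N(w+\tau e^{tA}u)=N(w+\tau u)$ shows that $n(w)\perp\operatorname{im}A$. This has two consequences. By (9), displacements in $\operatorname{im}A$ leave the linear term of $E$ unchanged. Also, for $w\in\ker A$ and nonzero $y\in\operatorname{im}A$, the function $\tau\mapsto N(w+\tau y)$ is strictly increasing on $[0,\infty)$.

Multiply the $\operatorname{im}A$ component of each $x_i$ by a factor slightly larger than $1$. Pairs with $w_{ij}\in\ker A$ are unchanged, and all other pairs are now at distance greater than $1$. So $E$ is unchanged.

Next apply a much smaller shear $u\mapsto u+(\ell\cdot u)y$, where $0\ne y\in\operatorname{im}A$ and $\ell\cdot w_{ij}\ne0$ for some loaded pair. No term of $U$ increases, and one decreases strictly. Thus $x$ is not a local minimum.

(ii) The proof has three steps.

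*First, the Hessian at every en-route critical point has a negative eigenvalue.* Positive curvature means that $D^2N(w)[y,y]>0$ unless $y$ is parallel to $w$. Differentiating $N(e^{tA}w)=N(w)$ twice gives $n(w)\cdot A^2w=-D^2N(w)[Aw,Aw]$. So in Case 1 the second derivative of (10) at $t=0$ is negative. In Case 2, since $V''=0$ on $[1,\infty)$, the Hessian in the direction of the shear equals
$$-\sum_{i<j}f_{ij}(\ell\cdot w_{ij})^2D^2N(w_{ij})[y,y]<0 .$$

*Secondly, a trajectory without arrivals converges.* Sublevel sets of $V_1$ can be unbounded, because the destinations are, so this needs an argument.

The function $V_1\ge0$ is nonincreasing, so pairwise distances are bounded below. Hence $\dot V_1$ is uniformly continuous, and Barbalat's lemma gives $\nabla V_1\to0$. Then $v_i\to0$ and $p_i-\xi_i\to0$. As nobody arrives, Assumption 3 shows that $\xi(t)$ is eventually en route with a positive margin. For large $t$ the $F_i$ are constant, $\dot\xi=-\nabla E$, and $E$ decreases to a finite limit $E_\infty$.

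Call a component of the graph of pairs with $N<1$ a *cluster*. Summing $\nabla_iE$ over a cluster gives minus the sum of its $F_i$. There are finitely many such sums, so for large $t$ the sum over every cluster is zero. The clusters can then be translated separately into a fixed bounded region, and kept apart, without changing $E$ or $\nabla E$. All late values of $(E,\nabla E)$ are thus attained on one compact set of configurations with distinct points.

Near any point $\bar x$, a $C^1$ semialgebraic function satisfies $|\nabla E|\ge c|E-E(\bar x)|^\theta$ for some $c>0$ and $0<\theta<1$ [13]. By compactness, $|\nabla E|\ge c(E-E_\infty)^\theta$ along the trajectory for large $t$. While $E>E_\infty$, this gives
$$-\tfrac{d}{dt}(E-E_\infty)^{1-\theta}\ge c(1-\theta)|\dot\xi| .$$
If $E$ reaches $E_\infty$, then $\xi$ is constant afterward. So $\xi$ has finite length and converges to an en-route critical point.

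*Thirdly, the exceptional initial states form a null set.* We use the standard argument for nonisolated saddles [14]. By the first step and the center-stable manifold theorem [15], each en-route critical point has a neighborhood in which the points that never leave form a null set. Countably many such neighborhoods cover these critical points. The flow maps are locally bi-Lipschitz, so the initial states with no arrival form a null set.

Now use induction on $M$. Suppose that some, but not all, multicopters eventually arrive, and that the first arrival is at a positive time. At that time one multicopter is on the boundary of its arrival set, and the state of those that remain lies in a null set. Such states form a null subset of finitely many smooth hypersurfaces. Their backward orbits form a null set, since the flow is locally Lipschitz in time and state. Arrivals at time zero are covered by Fubini's theorem. $\square$

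**Theorem 3.** Under Assumptions 1–3, suppose that $\operatorname{Sym}K$ is finite. There are points $x_1,\dots,x_M$ and nonzero vectors $F_1,\dots,F_M$, depending only on $K$, with the following property. Let $v_{m,i}=|F_i|$, and let $\mathcal L_i$ be perpendicular to $F_i$ and sufficiently far from $x_i$ in the direction $F_i$. Then, for all sufficiently large $k_2$:

(i) $V_1$ has a trap;

(ii) there is a nonempty open set of initial states from which every solution stays bounded and conflict-free, and no multicopter ever arrives.

If $d=2$, the $F_i$ can be chosen with all $|F_i|$ arbitrarily close to any given $v>0$.

*Proof.* Let $x$ be the rigid packing of Lemma 3 or Lemma 5. Following the jamming criterion in [3], put $f_{ij}>0$ on its contacts and $f_{ij}=0$ elsewhere, and define $F_i$ by (8). Every point has a contact, so a generic choice makes all $F_i$ nonzero. For $d=2$, take $f_{ij}=v/|n(w_{ij})|$ on the perfect matching and small values on the other contacts. Then every $|F_i|$ is close to $v$.

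Consider displacements with $\sum_i\delta_i=0$. We claim that, for some $\rho>0$,
$$0<|\delta|\le\rho,\quad U(x+\delta)=0\quad\Longrightarrow\quad-\sum_iF_i\cdot\delta_i>0. \tag{11}$$
Otherwise a limiting direction $\delta\ne0$ has $n(w_{ij})\cdot(\delta_j-\delta_i)\ge0$ on every contact, while the sum (9) is nonpositive. Then $\delta$ is a flex, so it is constant and hence zero. This proves the claim.

Decrease $\rho$ so that the set
$$\mathcal B=\Big\{x+\delta:\ \sum_i\delta_i=0,\ |\delta|\le\rho\Big\}$$
is conflict-free, and place $\mathcal L_i$ farther than $2\rho+\epsilon_d$ from $x_i$.

By (11), $U$ has a positive lower bound on the compact part of the sphere $|\delta|=\rho$ where $-\sum_i F_i\cdot\delta_i\le0$. For all large $k_2$, therefore, $E>E(x)$ on the whole sphere. The minimum $E_0$ of $E$ on $\mathcal B$ is attained only in the relative interior. Since $\sum_i F_i=0$, the function $E$ is invariant under common translations. So every minimizer is a trap, which proves (i).

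For small $\eta>0$, the set $\mathcal B\cap\{E\le E_0+\eta\}$ misses the sphere, and $|\nabla_iE|<v_{m,i}$ on it. Let $\Omega$ consist of the translates of $\mathcal B\cap\{E<E_0+\eta\}$ by common vectors of length less than $\rho$. This set is open and nonempty.

On $\Omega$ the outer saturation in (2) is inactive, so $\dot\xi=-\nabla E$. The centroid is conserved and $E$ does not increase. Hence no solution leaves $\Omega$, and $|\xi_i-x_i|<2\rho$ for all time. If $|p_i(0)-x_i|<2\rho$, then (1) keeps $p_i$ in the same ball. No multicopter can arrive, which proves (ii). $\square$

**Remark 3.** The proof of Theorem 3(i) uses only the existence of a rigid packing. By Theorem 2(i), the finiteness hypothesis of Theorem 1 is therefore also necessary.

## IV. Examples and Discussion

### A. Examples

Spheres and ellipsoids have no traps. Neither do the other smooth, strictly convex, centrally symmetric bodies of revolution. In contrast, the $\ell_p$ ball with $1<p<\infty$ and $p\ne2$ has a finite symmetry group. It admits the deadlock of Theorem 3 in every dimension $d\ge2$, even when $p$ is arbitrarily close to $2$.

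Cylinders, also proposed in [1], are not strictly convex. Consider a vertical circular cylinder with flat caps and smoothly rounded rims. The equality in (10) still holds for rotations about the axis. Each term equals $f_{ij}(\cos t-1)$ times the scalar product of the horizontal parts of $n(w_{ij})$ and $w_{ij}$. This product is positive unless the normal is vertical. By (8), a trap is possible only if all nominal velocities are vertical.

That exception does occur. Let one multicopter climb and another descend, with equal maximum speeds, so that they meet cap to cap. Locally $E$ depends only on their vertical separation, and it attains a minimum in that variable. So strict convexity cannot be omitted from Theorem 2.

### B. Discussion

Every en-route equilibrium requires $\sum_iF_i=0$, whatever the shape. Subject to this unavoidable balance, the deadlock of Theorem 3 needs no fine tuning of the nominal velocities. By rigidity and (9), the linear map from contact forces to $(F_i)$ is onto the balanced subspace. Positive forces therefore fill an open cone in it.

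Three questions are left open. The construction gives no useful bound on the fleet size. It does not decide whether every nonelliptical planar shape can deadlock exactly identical multicopters in a square zone, the setting simulated in [1]. Finally, for the $C^1$ barrier of [1], Theorem 2(i) and Theorem 3 apply, but the almost-everywhere statement is proved here only for $C^2$ barriers.

## V. Conclusions

Among centrally symmetric, smooth and strictly convex safety areas, the free-flight controller has no traps for any fleet and gain exactly when the shape has a continuous linear symmetry. With such a symmetry, a stalled group can always lower its energy by rotating or shearing. Without one, translates of the shape can lock rigidly, and at high barrier gain a suitable fleet stays locked forever. The symmetry behind the rotation argument of [1] is thus also necessary for its conclusion.
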